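\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}

\title{On the Asymptotic Normality of the Max--Spectrum without Mixing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stoev and Michailidis proved that the max--spectrum estimator of the tail exponent is asymptotically normal for $m$--dependent time series. Later limit theorems for block--maxima estimators rely on mixing rates. We show that the rate at which a single maximum approaches its Fr\'echet limit, which is needed anyway to control the bias, also controls the dependence, provided that the maxima over separated sets have a totally positive distribution function. This class contains all $m$--dependent and all max--infinitely divisible series. The resulting theorem includes that of Stoev and Michailidis, keeps its variance and its range of scales, allows regularly varying tails, and requires neither mixing nor ergodicity.

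For an arbitrary stationary max--stable series, we give a necessary and sufficient condition for the max--spectrum to have the Gaussian limit of the independent case. For series that are merely associated, we show that the rate of convergence persists but the limit variance may change.
\end{abstract}

\section{Introduction}

Estimating the exponent of a heavy--tailed distribution from serially dependent observations is a classical problem of extreme value statistics. Let $X=\{X(t)\}_{t\in\mathbb Z}$ be a strictly stationary sequence of positive random variables whose tail $\P\{X(0)>u\}$ decays like $u^{-\alpha}$, $\alpha>0$, up to a slowly varying factor. The maximum of $N$ consecutive observations is then typically of order $N^{1/\alpha}$. The max--spectrum estimator of \citet{SMT} recovers $1/\alpha$ by regressing averages of logarithms of block--maxima on the logarithm of the block size. The main theorem of \citet{SM} states that, for $m$--dependent data, it has the same normal limit as for independent data.

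Subsequent work on block--maxima has replaced $m$--dependence by mixing. \citet{BSa} prove asymptotic normality of the Fr\'echet maximum likelihood estimator based on $k$ blocks of length $b$. They assume that
\begin{equation}\label{e:BS}
k^{1+\omega}\,\alpha_{\rm mix}(b)\longrightarrow0\quad\mbox{for some }\omega>0,
\end{equation}
where $\alpha_{\rm mix}$ is the strong mixing coefficient. See also \citet{BSb} for sliding blocks and \citet{CPR} for general likelihood--based inference. For max--infinitely divisible processes, \citet{DE} obtain central limit theorems from bounds on mixing coefficients. Under positive dependence, mixing can be traded for summable covariances \citep{Newman}. In this spirit, \citet{OR} treat tail dependence estimators for max--stable series with summable tail dependence coefficients, and show that the usual variance asymptotics fail without summability. For long memory linear processes, \citet{SOS} find non--standard limits for the Hill estimator. In all these works, the decay of dependence is a hypothesis in its own right.

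Our aim is to show that, for a large class of positively dependent series, the max--spectrum needs no such hypothesis. We obtain three results.

\begin{enumerate}
\item Theorem \ref{t:main} establishes asymptotic normality under a qualitative total positivity assumption and a rate condition on the one--dimensional laws of maxima. It contains the theorem of \citet{SM}, removes their condition on the lower tail, and covers the regularly varying tails that they left for later work. It applies to non--ergodic series. It allows $o(n^{2/3})$ blocks in a sample of size $n$ in examples where \eqref{e:BS} allows only $o(\ln n)$.

\item Theorem \ref{t:iff} determines, for every stationary max--stable series with Fr\'echet marginals, exactly which scales give the Gaussian limit of the independent case. It shows that the range of scales in Theorem \ref{t:main} cannot be enlarged in general, even if the bias is removed exactly.

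\item Theorem \ref{t:assoc} shows that association in place of total positivity still gives the rate of convergence, but not the limit variance.
\end{enumerate}

These results complement the mixing theory, since we do not treat general mixing series that lack positive dependence.

The proofs rest on one observation. The Laplace transform of a normalized sum over $k$ block--maxima is the probability that about $\sqrt k$ randomly chosen blocks stay below random thresholds. Under positive dependence, these blocks inherit at most a fraction $k^{-1/2}$ of the dependence among all $k$ blocks, and the latter can be read from the law of the sample maximum. Two earlier ideas are related. \citet{SM} compared the maxima over one and two blocks to show that a max--stable limit of block--maxima has independent components. \citet{LS} showed that the void probabilities of intervals determine which product measures are dominated by a stationary downward FKG measure.

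Section \ref{s:est} recalls the estimator and the known result. Section \ref{s:asy} presents the three theorems with examples. The comparison inequalities and a counterexample are in the Appendix.

\section{The max--spectrum and tail exponent estimators}\label{s:est}

For a finite set $A\subset\mathbb Z$, put
\[
M(A):=\max_{t\in A}X(t),\qquad \Lambda(A,u):=-\ln\P\{M(A)\le u\},
\]
with $M(\emptyset)=0$. For $A=\{1,\dots,N\}$ we write $M_N$ and $\Lambda_N(u)$. The max--spectrum of the sample $X(1),\dots,X(n)$ is
\[
Y_j:=\frac1{n_j}\sum_{r=1}^{n_j}\log_2D(j,r),\qquad D(j,r):=\max_{1\le t\le 2^j}X(2^j(r-1)+t),\qquad n_j:=\lfloor n/2^j\rfloor .
\]
Fix $\ell\ge2$ and weights with $\sum_{i=1}^\ell w_i=0$ and $\sum_{i=1}^\ell iw_i=1$. Given a scale $j=j(n)$, the estimators of $H:=1/\alpha$ and $\alpha$ are
\[
\widehat H_n:=\sum_{i=1}^\ell w_iY_{j+i},\qquad \widehat\alpha_n:=1/\widehat H_n .
\]
A standard $\alpha$--Fr\'echet variable has distribution function $\exp\{-x^{-\alpha}\}$, $x>0$. With $Z_1,Z_2$ independent and standard $1$--Fr\'echet, let
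\[
\psi(h):=\Cov\big(\log_2Z_1,\log_2(Z_1\vee(2^h-1)Z_2)\big),\qquad \Sigma(i,i'):=2^{i\vee i'}\psi(|i-i'|),
\]
and $c_w:=\sum_{i,i'}w_iw_{i'}\Sigma(i,i')$. The exponent $i\vee i'$ agrees with Proposition 2.1 of \citet{SMT}; it is misprinted as a minimum in \citet{SM}.

The theorem of \citet{SM} concerns an $m$--dependent series with $\P\{X(0)>u\}\sim\sigma^\alpha u^{-\alpha}$. It assumes that, for some $c_X,\beta>0$,
\begin{equation}\label{e:SM1}
\big|x^\alpha\Lambda_N(N^{1/\alpha}x)-c_X\big|\le c_1(x)N^{-\beta},\qquad x>0,\ N\ge1,
\end{equation}
where $c_1(x)$ grows at most like a power of $1/x$ as $x\downarrow0$. It also assumes a lower bound on $\Lambda_N(N^{1/\alpha}x)$. The conclusion is that
\begin{equation}\label{e:SMclt}
\sqrt{n_j}\,(\widehat\alpha_n-\alpha)\tod\mathcal N(0,\alpha^2c_w)
\end{equation}
whenever
\begin{equation}\label{e:SM2}
n_j\to\infty\quad\mbox{and}\quad n_j\,2^{-2j\min\{1,\beta\}}\to0 .
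\end{equation}

Below, $C$ and $c$ are positive constants that may change from line to line.

\section{Asymptotic properties}\label{s:asy}

\subsection{Asymptotic normality (under total positivity)}

We use two conditions. The first involves only the law of one maximum at a time.

\begin{condition}\label{c:rate}
There are a nonincreasing function $\lambda:[u_0,\infty)\to(0,1]$, $u_0>0$, regularly varying with index $-\alpha$, and a nonincreasing regularly varying function $\epsilon:[1,\infty)\to(0,\infty)$ tending to zero, such that
\[
\Big|\frac{\Lambda_N(u)}{N\lambda(u)}-1\Big|\le\epsilon\Big(N\wedge\frac1{\lambda(u)}\Big),\qquad N\ge1,\ u\ge u_0 .
\]
\end{condition}

The second is qualitative. A function $G\ge0$ is multivariate totally positive of order two (MTP$_2$) if $G(\bx\vee\by)G(\bx\wedge\by)\ge G(\bx)G(\by)$ for all $\bx,\by$.

\begin{condition}\label{c:dep}
There is an integer $m\ge0$ such that the distribution function of $(M(A_1),\dots,M(A_r))$ is MTP$_2$ whenever the finite sets $A_1,\dots,A_r$ are at mutual distances greater than $m$.
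\end{condition}

\noindent{\bf Remarks}
\begin{enumerate}
\item Condition \ref{c:rate} says that $e^{-\lambda}$ is a phantom distribution function in the sense of \citet{OB}, with a rate; see also \citet{DJL}. It follows from \eqref{e:SM1} when $c_1(x)=C(1+x^{-\alpha\beta})$, with $\lambda(u)=c_Xu^{-\alpha}$ and $\epsilon(t)=Ct^{-\beta}$.

\item Condition \ref{c:dep} holds for every $m$--dependent series, because the distribution function is then a product. It holds with $m=0$ for every max--infinitely divisible series \citep{AP}, and hence for all max--stable series and all moving maxima. It also holds with $m=0$ for series with MTP$_2$ finite--dimensional densities, and for such a positive series multiplied by independent i.i.d.\ Pareto or Fr\'echet noise. Indeed, products and marginals of MTP$_2$ functions are MTP$_2$ \citep{KR}, and so are the kernels $1\{y\le x\}$, $(1-(y/x)^\alpha)_+$ and $\exp\{-(y/x)^\alpha\}$. Finally, the condition is preserved by taking the pointwise maximum of two independent series.

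\item Setting some arguments equal to $\infty$ in Condition \ref{c:dep} gives
\begin{equation}\label{e:W}
\P\{M(A\cup A')\le u\}\ge\P\{M(A)\le u\}\,\P\{M(A')\le u\}\quad\mbox{if }\operatorname{dist}(A,A')>m .
\end{equation}
\end{enumerate}

Our main tool is a central limit theorem for triangular arrays. For each $n$, let $V=\{V_r\}_{r\ge1}$ be a stationary sequence of positive variables with MTP$_2$ finite--dimensional distribution functions, and let $F_n$ be the distribution function of $V_1$. In applications, the $V_r$ are the normalized block--maxima on the finest scale.

For $1\le i\le\ell$, the {\it cells of level $i$} are the sets $\{2^{i-1}(r-1)+1,\dots,2^{i-1}r\}$, $r\ge1$. For a cell $Q$, write $V_Q:=\max_{r\in Q}V_r$. The cells of level $\ell$ are called {\it groups} and are denoted by $Q_1,Q_2,\dots$; each has $d:=2^{\ell-1}$ elements.

Let $k=k(n)\to\infty$ and $q:=k^{-1/2}$. Let $S$ be a random subset of $\{1,\dots,k\}$ that contains each element independently with probability $q$. For $x$ with $F_n(x)>0$, define
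\begin{equation}\label{e:delta}
\Delta_x(L):=\ln\frac{\P\{V_{Q_l}\le x\mbox{ for all }l\in L\}}{\P\{V_{Q_1}\le x\}^{|L|}},\qquad \delta_n(x):=\E\,\Delta_x(S).
\end{equation}
Put $\delta_n(x):=0$ if $F_n(x)=0$. Let $\overline Y_i$ be the average of $\log_2V_Q$ over the cells of level $i$ in the first $k$ groups.

\begin{proposition}\label{p:clt}
Suppose that $F_n(x)\to\exp\{-x^{-\alpha}\}$ and $\delta_n(x)\to0$ for every $x>0$. Suppose also that, for some $\kappa>0$ and all large $n$,
\begin{equation}\label{e:env}
F_n(x)\big(1-F_n(x)+\delta_n(x)\big)\le C(x\wedge x^{-1})^\kappa,\qquad x>0.
\end{equation}
Then $\sqrt{2^\ell k}\,(\overline Y_i-\E\overline Y_i)_{i=1}^\ell\tod\mathcal N(0,H^2\Sigma)$.
\end{proposition}

The proof is in Section \ref{s:comp}, where we also show that
\begin{equation}\label{e:thin}
0\le\delta_n(x)\le q\,\Delta_x(\{1,\dots,k\}).
\end{equation}

To state the main result, let
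\[
\mu(N):=\log_2u_0+\frac1{\ln2}\int_{u_0}^\infty\big(1-e^{-N\lambda(u)}\big)\frac{du}u,\qquad \frac1{\alpha_n}:=\sum_{i=1}^\ell w_i\,\mu(2^{j+i}).
\]
Thus $\mu(2^j)$ is the mean of $Y_j$ for independent data drawn from the phantom distribution.

\begin{theorem}\label{t:main}
Suppose that $X$ satisfies Conditions \ref{c:rate} and \ref{c:dep}. Put $e_n:=\epsilon(2^j)+m2^{-j}$ and assume that
\begin{equation}\label{e:band}
n_j\to\infty\quad\mbox{and}\quad\sqrt{n_j}\,e_n\to0 .
\end{equation}
Then
\begin{equation}\label{e:vec}
\sqrt{n_j}\,\big(Y_{j+i}-\mu(2^{j+i})\big)_{i=1}^\ell\tod\mathcal N(0,H^2\Sigma).
\end{equation}
Moreover, $\alpha_n\to\alpha$ and
\[
\sqrt{n_j}\,(\widehat\alpha_n-\alpha_n)\tod\mathcal N(0,\alpha^2c_w).
\]
If $\lambda(u)=c_Xu^{-\alpha}$, then $\alpha_n$ may be replaced by $\alpha$.
\end{theorem}

\begin{proof}
Put $b:=2^{j+1}$ and $k:=n_{j+\ell}$, so that $n_j\sim2^\ell k$.

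{\it Step 1: reduction.} By \eqref{e:band} and the regular variation of $\epsilon$, we have $b\to\infty$, and $n_j$ is bounded by a power of $b$. Enlarging $u_0$ changes $\mu(N)$ by $O(e^{-cN})$. We may therefore assume that $\epsilon(1/\lambda(u_0))\le1/4$ and $\P\{X(0)>u_0\}\le1/(8m+8)$. Then $n_j\P\{M_b\le u_0\}\le n_je^{-cb}\to0$. Hence, with probability tending to one, replacing $X(t)$ by $X(t)\vee u_0$ leaves the $Y_{j+i}$ unchanged. This replacement preserves both conditions, so we assume $X(t)\ge u_0$.

{\it Step 2: the laws of trimmed maxima.} As in \citet{SM}, we delete the last $m$ points of each block. Let
\[
I_r:=\{(r-1)b+1,\dots,rb-m\},\qquad J_h:=I_1\cup\dots\cup I_h .
\]
For $u\ge u_0$, write $s:=b\lambda(u)$. We claim that, for some $\rho>0$, all large $n$, all $h\ge1$ and all $u\ge u_0$,
\begin{equation}\label{e:key}
|\Lambda(A,u)-hs|\le hs\min\{1/2,\ Ce_n(1+s)^\rho\}\quad\mbox{for }A=\{1,\dots,hb\}\mbox{ and }A=J_h .
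\end{equation}
For the interval, Condition \ref{c:rate} bounds the relative error by $\epsilon(b/(1\vee s))$. This is at most $1/4$, and it is at most $C\epsilon(b)(1+s)^\rho$ by Potter's bounds \citep[Theorem 1.5.6]{BGT}. Next, Condition \ref{c:rate} with $N=1$ gives $\P\{X(0)>u\}\le C\lambda(u)$. By \eqref{e:W} and Lemma \ref{l:LLL}, deleting $hm$ points therefore changes $\Lambda$ by at most $Chs\,m/b$. This proves \eqref{e:key}.

Choose $a=a_n$ with $b\lambda(a)\to1$, and write $u=ax$. Then $s\to x^{-\alpha}$ for each $x>0$, and Potter's bounds give
\begin{equation}\label{e:potter}
s\le Cx^{-\alpha/2}\quad(x\ge1),\qquad s^{-1}\le Cx^{\alpha/2}\quad(u_0/a\le x\le1).
\end{equation}
In particular,
\begin{equation}\label{e:phi}
s(1+s)^\rho e^{-s/2}\le C(x\wedge x^{-1})^{\alpha/2},\qquad x\ge u_0/a .
\end{equation}

{\it Step 3: the trimmed max--spectrum.} The sequence $V_r:=M(I_r)/a$ is stationary and has MTP$_2$ distribution functions. We have $F_n(x)=0$ for $x<u_0/a$. For $x\ge u_0/a$, \eqref{e:key} gives $F_n(x)\le e^{-s/2}$ and $1-F_n(x)\le2s$. It also gives $F_n(x)\to\exp\{-x^{-\alpha}\}$. By \eqref{e:thin} and \eqref{e:key},
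\[
\delta_n(x)\le q\big(k\Lambda(J_d,u)-\Lambda(J_{kd},u)\big)\le C\sqrt k\,e_n\,s(1+s)^\rho .
\]
In view of \eqref{e:band} and \eqref{e:phi}, Proposition \ref{p:clt} applies.

{\it Step 4: bias and trimming error.} Let $h\le d$, and let $A$ be either of the sets in \eqref{e:key}. By \eqref{e:key} and \eqref{e:phi},
\begin{equation}\label{e:bias}
|\E\log_2M(A)-\mu(hb)|\le\frac1{\ln2}\int_{u_0}^\infty\big|e^{-\Lambda(A,u)}-e^{-hs}\big|\frac{du}u\le Ce_n .
\end{equation}
Thus $\E\overline Y_i+\log_2a=\mu(2^{j+i})+O(e_n)$. Since $M_{hb}\ge M(J_h)$, \eqref{e:bias} also gives $\E|\log_2M_{hb}-\log_2M(J_h)|\le Ce_n$.

The statistic $Y_{j+i}$ uses fewer than $d$ blocks beyond the first $k$ groups, and $\log_2(M_{hb}/a)$ is bounded in $L^1$ by \eqref{e:key} and \eqref{e:potter}. Consequently,
\[
\E|Y_{j+i}-\log_2a-\overline Y_i|\le C(e_n+1/k)=o(k^{-1/2}).
\]
Together with Step 3, this proves \eqref{e:vec}.

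Finally, by \eqref{e:potter} and dominated convergence,
\[
\mu(hb)-\log_2a=\frac1{\ln2}\int_{u_0/a}^\infty\big(1\{x>1\}-e^{-hs}\big)\frac{dx}x\longrightarrow H\log_2h+H\,\E\log_2Z_1 .
\]
Hence $\alpha_n\to\alpha$. If $\lambda(u)=c_Xu^{-\alpha}$ and $a=(c_Xb)^{1/\alpha}$, the error in this limit is $O(e^{-cb})$, so $\sqrt{n_j}(\alpha_n-\alpha)\to0$. The assertions about $\widehat\alpha_n$ follow from \eqref{e:vec} by the delta method.
\end{proof}

Part (a) of the next corollary is the theorem of \citet{SM} without its lower bound on $\Lambda_N$. Part (b) has the same conclusion with no restriction on the range of dependence.

\begin{corollary}\label{c:SM}
Assume \eqref{e:SM1} and \eqref{e:SM2}. Then \eqref{e:SMclt} holds in each of the following cases:

(a) $X$ is $m$--dependent and $\P\{X(0)>u\}\sim\sigma^\alpha u^{-\alpha}$;

(b) $X$ satisfies Condition \ref{c:dep} and $c_1(x)=C(1+x^{-\alpha\beta})$.
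\end{corollary}

\begin{proof}
Case (b) is immediate. In case (a), let $u$ be large and put $p:=\P\{X(0)>u\}$. Deleting the last $m\wedge N$ points of $\{1,\dots,N\}$ makes the remaining observations independent of those after time $N$. Lemma \ref{l:LLL} thus gives
\[
|\Lambda_{N+N'}(u)-\Lambda_N(u)-\Lambda_{N'}(u)|\le4mp .
\]
By Fekete's lemma, applied to $\Lambda_N(u)\pm4mp$, there is a number $\lambda_*(u)$ with $|\Lambda_N(u)-N\lambda_*(u)|\le4mp$ for all $N$.

The function $c_1$ is bounded on $[x_0/2,x_0]$ for some $x_0>0$. Choosing $N$ with $uN^{-1/\alpha}$ in this interval and using \eqref{e:SM1}, we obtain $|u^\alpha\lambda_*(u)-c_X|\le Cu^{-\alpha\min\{1,\beta\}}$. So Condition \ref{c:rate} holds with $\lambda(u)=c_Xu^{-\alpha}$ and $\epsilon(t)=Ct^{-\min\{1,\beta\}}$, and Theorem \ref{t:main} applies.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item {\it (On moving maxima of infinite order)} Let
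\begin{equation}\label{e:mm}
X(t)=\bigvee_{i\ge0}\phi_i\,\xi(t-i),\qquad 1=\phi_0\ge\phi_1\ge\dots>0,
\end{equation}
where the $\xi(t)$ are i.i.d.\ and positive, and $\lambda(u):=-\ln\P\{\xi(0)\le u\}$ is regularly varying with index $-\alpha$. Then $\Lambda_N(u)=N\lambda(u)+\sum_{i\ge1}\lambda(u/\phi_i)$. By Potter's bounds, Condition \ref{c:rate} holds with $\epsilon(t)=C/t$ if $\sum\phi_i^{\alpha'}<\infty$ for some $\alpha'<\alpha$. For $\alpha$--Fr\'echet innovations it suffices that $\sum\phi_i^\alpha<\infty$, which is necessary for $X$ to be finite. In that case, \eqref{e:SMclt} holds whenever $n_j\to\infty$ and $n_j=o(n^{2/3})$.

\item {\it (On the comparison with mixing)} In the last example, $\alpha_{\rm mix}(h)\ge c\sum_{i\ge h}\phi_i^\alpha$, as one sees from the events $\{X(0)\le1\}$ and $\{X(h)\le1\}$. If $\phi_i^\alpha\sim1/(i\ln^2i)$, then \eqref{e:BS} permits only $o(\ln n)$ blocks. Ergodicity is not needed either. If $\xi'$ and the $\xi(t)$ are independent standard $\alpha$--Fr\'echet variables, the non--ergodic series $X(t)=\xi(t)\vee\xi'$ has $\Lambda_N(u)=(N+1)u^{-\alpha}$ and satisfies both conditions.
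\end{enumerate}

\subsection{A necessary and sufficient condition (in the max--stable case)}

Now let $X$ be any stationary max--stable series with $\alpha$--Fr\'echet marginals. By \citet{dH}, there are nonnegative functions $\zeta_t\in L^1(\varpi)$, for some measure $\varpi$, such that
\[
\P\{X(t)\le u_t,\ t\in A\}=\exp\Big\{-\int\max_{t\in A}\zeta_tu_t^{-\alpha}\,d\varpi\Big\}.
\]
Put $\theta(A):=\int\max_{t\in A}\zeta_t\,d\varpi$ and $\theta_N:=\theta(\{1,\dots,N\})$. Let $B:=2^{j+\ell}$ and $k:=n_{j+\ell}$, and let $A_1,\dots,A_k$ be the consecutive blocks of length $B$. With $S$ and $q$ as above, define
\[
\delta_n:=\E\Big[\,|S|-\frac1{\theta_B}\,\theta\Big(\bigcup_{l\in S}A_l\Big)\Big].
\]
Let $W_l:=\max_{t\in A_l}\zeta_t$, and let $W_{(1)}\ge\dots\ge W_{(k)}$ be the ordered values. The $r$th of these is selected by $S$, without being the first one selected, with probability $q(1-(1-q)^{r-1})$. Therefore
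\begin{equation}\label{e:order}
\delta_n=\frac1{\theta_B}\sum_{r=2}^kq\big(1-(1-q)^{r-1}\big)\int W_{(r)}\,d\varpi .
\end{equation}
The following result assumes neither Condition \ref{c:rate} nor a positive extremal index.

\begin{theorem}\label{t:iff}
Let $X$ be stationary and max--stable with $\alpha$--Fr\'echet marginals, and let $n_j\to\infty$. The following are equivalent:

(i) $\delta_n\to0$;

(ii) $\sqrt{n_j}\,(Y_{j+i}-\E Y_{j+i})_{i=1}^\ell\tod\mathcal N(0,H^2\Sigma)$;

(iii) $\sqrt{n_j}\,(Y_{j+\ell}-\E Y_{j+\ell})\tod\mathcal N(0,H^2\Sigma(\ell,\ell))$.

\noindent When they hold, \eqref{e:SMclt} is equivalent to $\sqrt{n_j}\,\big(\sum_iw_i\log_2\theta_{2^{j+i}}-1\big)\to0$.
\end{theorem}

\begin{proof}
Assume (i). Put $b:=2^{j+1}$ and $V_r:=D(j+1,r)/\theta_b^{1/\alpha}$. Then $F_n(x)=\exp\{-x^{-\alpha}\}$. Since $\theta_b\le\theta_B\le d\theta_b$, we have
\[
\delta_n(x)=x^{-\alpha}(\theta_B/\theta_b)\,\delta_n\le d\,x^{-\alpha}\delta_n .
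\]
Proposition \ref{p:clt} gives (ii), since the blocks beyond the first $k$ groups contribute $O_P(1/k)$, as before. Clearly (ii) implies (iii). The last assertion follows from (ii) and the identity $\E\widehat H_n=H\sum_iw_i\log_2\theta_{2^{j+i}}$.

Assume (iii). The variables $E_l:=\theta_BM(A_l)^{-\alpha}$ are standard exponential, and (iii) says that
\[
T_n:=q\sum_{l=1}^k(\ln E_l-\E\ln E_l)\tod\mathcal N(0,\pi^2/6).
\]

{\it We first show that $\E e^{T_n}\to e^{\pi^2/12}$.} Approximating the $W_l$ by simple functions shows that $(E_l)_{l\le k}$ is a weak limit of vectors $(\min_yc_{ly}E'_y)_{l\le k}$. Here the finitely many $E'_y$ are independent standard exponential variables and $c_{ly}\in(0,\infty]$. The sum $\sum_l\min_y(\ln c_{ly}+\ln E'_y)$ is a concave function of the vector $(\ln E'_y)_y$, which has a log--concave density. Since marginals of log--concave functions are log--concave \citep{Prekopa}, this sum has a log--concave survival function. The property passes to weak limits, so $x\mapsto\ln\P\{T_n\ge x\}$ is concave.

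By the Gaussian limit, there is an $x_0$ such that this function decreases by more than $2$ on $[x_0-1,x_0]$ for all large $n$. Concavity gives $\P\{T_n\ge x\}\le e^{-2(x-x_0)}$ for $x\ge x_0$. Hence the $e^{T_n}$ are uniformly integrable, which proves the claim.

{\it We now compute $\E e^{T_n}$ in a second way.} For $\mathbf v\in[0,\infty)^k$, let
\[
\Psi(\mathbf v):=\sum_lv_l+\ln\P\{E_l>v_l\mbox{ for all }l\}=\frac1{\theta_B}\int\Big(\sum_lv_lW_l-\max_lv_lW_l\Big)d\varpi .
\]
This function is nonnegative, nondecreasing and homogeneous of degree one. Writing $E_l^q=\int_0^{E_l}qv^{q-1}dv$, we obtain
\[
\E e^{T_n}=\big(\Gamma(1+q)e^{-q\E\ln E_1}\big)^k\;\E e^{\Psi(G_1,\dots,G_k)},
\]
where the $G_l$ are independent Gamma variables with shape $q$ and unit scale. The first factor tends to $e^{\pi^2/12}$. It follows that $\E\Psi(G_1,\dots,G_k)\to0$.

Choose $v_0>0$ with $\int_{v_0}^\infty v^{-1}e^{-v}dv>1$. Then $\P\{G_1>v_0\}\ge q$ for large $n$. By monotonicity,
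\[
\E\Psi(G_1,\dots,G_k)\ge\E\Psi(v_01_S)=v_0\delta_n ,
\]
and (i) follows.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item {\it (On the sharpness of \eqref{e:band})} Let $0<\beta<1$ and $s_\nu:=\lceil2^{\beta\nu}\rceil$. With independent standard $1$--Fr\'echet variables $Z_\nu(t)$, put
\[
X(t)^\alpha:=\bigvee_{\nu\ge0}\ \bigvee_{0\le i<s_\nu}s_\nu^{-2}Z_\nu(t-i2^\nu).
\]
Then
\[
\theta_N=\sum_\nu s_\nu^{-2}\big(N+(s_\nu-1)(N\wedge2^\nu)\big)=N\sum_\nu s_\nu^{-2}+O(N^{1-\beta}).
\]
So Condition \ref{c:rate} holds with $\epsilon(t)=Ct^{-\beta}$, and \eqref{e:thin} gives $\delta_n\le C\sqrt kB^{-\beta}$.

Suppose that $n_j\to\infty$ but \eqref{e:band} fails. Along a subsequence we then have $k\ge cs_\nu^2$, where $2^\nu=B$. At least $(k-s_\nu+1)B$ of the variables $Z_\nu(t)$ enter $s_\nu$ different blocks with the same coefficient. Hence \eqref{e:order} gives $\delta_n\ge c\,ks_\nu^{-2}\sum_{r=2}^{s_\nu}q^2(r-1)\ge c$. For this series, therefore, (ii) holds {\it if and only if} \eqref{e:band} does, although (ii) involves no bias.

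\item {\it (On the critical block size under long memory)} Consider \eqref{e:mm} with standard $\alpha$--Fr\'echet innovations and $\phi_i^\alpha=(1+i)^{-1-\gamma}$, $0<\gamma<1$. The tail dependence coefficient at lag $h$ is of order $h^{-\gamma}$ and is not summable. Here $\theta_B\asymp B$ and, for $2\le r\le k$,
\[
\int W_{(r)}\,d\varpi=(k-r+1)\sum_{(r-2)B<i\le(r-1)B}\phi_i^\alpha+\sum_{i>(r-1)B}\phi_i^\alpha .
\]
This is of order $k$ for $r=2$, and of order $kB(rB)^{-1-\gamma}$ for $r\ge3$. By \eqref{e:order},
\[
\delta_n\asymp B^{-1}+B^{-1-\gamma}\sum_{r=3}^k(r\wedge\sqrt k)\,r^{-1-\gamma}\asymp B^{-1}+B^{-1-\gamma}k^{(1-\gamma)/2}.
\]
Thus, given $n_j\to\infty$, (ii) holds if and only if $2^j/n^{(1-\gamma)/(3+\gamma)}\to\infty$.
\end{enumerate}

\subsection{On associated time series}

A series is {\it associated} if any two bounded nondecreasing functions of finitely many of its terms have nonnegative covariance. Nondecreasing functions of independent variables are associated \citep{EPW}. Examples include linear processes with nonnegative coefficients and squares of GARCH processes. Every associated series satisfies \eqref{e:W} with $m=0$. The next result describes what remains of Theorem \ref{t:main} in this generality.

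\begin{theorem}\label{t:assoc}
(a) Suppose that Condition \ref{c:rate} and \eqref{e:W} hold, that $n_j\to\infty$, and that $\sqrt{n_j}\,e_n=O(1)$. Then $\sqrt{n_j}(\widehat\alpha_n-\alpha_n)=O_P(1)$. In particular, if $\lambda(u)=c_Xu^{-\alpha}$, $\epsilon(t)=Ct^{-\beta}$ with $0<\beta\le1$, and $2^j\asymp n^{1/(1+2\beta)}$, then
\[
\widehat\alpha_n-\alpha=O_P\big(n^{-\beta/(1+2\beta)}\big).
\]

(b) There is a stationary associated series with the following properties. It satisfies Condition \ref{c:rate} with $\lambda(u)=u^{-\alpha}$ and $\epsilon(t)=C_\beta t^{-\beta}$ for every $\beta>0$. Yet, for any weights, there is a sequence of sample sizes and scales satisfying \eqref{e:band} along which $\sqrt{n_j}(\widehat\alpha_n-\alpha)\tod\mathcal N(0,v)$ with $v>\alpha^2c_w$.
\end{theorem}

\begin{proof}
(a) We treat each scale separately. Fix $i$, and take $b:=2^{j+i}$, $k:=n_{j+i}$ and groups of size $d=1$. Steps 1, 2 and 4 in the proof of Theorem \ref{t:main} use Condition \ref{c:dep} only through \eqref{e:W}. They show that the bias and the trimming error are $O(e_n)=O(q)$.

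Let $V_r:=M(I_r)/a$, and let $N_x$ be the number of $r\le k$ with $V_r\le x$. It vanishes for $x<u_0/a$. For $x\ge u_0/a$, \eqref{e:key} gives
\[
q\,\Delta_x(\{1,\dots,2k\})\le C\sqrt k\,e_n\,s(1+s)^\rho .
\]
Lemma \ref{l:pack} and \eqref{e:phi} then yield $\E|N_x-\E N_x|\le C\sqrt k\,(x\wedge x^{-1})^{\alpha/4}$. Integrating against $dx/x$, we find
\[
\E\Big|\frac1k\sum_{r\le k}(\ln V_r-\E\ln V_r)\Big|\le Cq .
\]
So $Y_{j+i}-\mu(2^{j+i})=O_P(n_j^{-1/2})$, which proves (a).

Part (b) is proved in Section \ref{s:counter}.
\end{proof}

\section{Appendix}

\subsection{Comparison with independent blocks}\label{s:comp}

We work in the setting of Proposition \ref{p:clt}, with $k\ge2$, and fix $x$ with $F_n(x)>0$. Let $\mathbf V:=(V_1,\dots,V_{kd})$. Let $\mathbf V^*$ consist of $k$ independent groups, each distributed as $(V_1,\dots,V_d)$. Define
\[
\Delta(\bx):=\ln\frac{\P\{\mathbf V\le\bx\}}{\P\{\mathbf V^*\le\bx\}},\quad\bx\in[x,\infty]^{kd},\qquad f_x(L):=\E\,\Delta_x(S\cap L),\quad L\subset\{1,\dots,k\}.
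\]
By the MTP$_2$ property, both probabilities are at least $F_n(x)^{kd}>0$. Note that $\Delta_x(L)=\Delta(\bx)$ when $\bx$ equals $x$ on the groups in $L$ and $\infty$ elsewhere.

Part (b) of the first lemma uses the increment bound for supermodular functions of \citet{Shapley}. The monotonicity of the increments appears also in the proof of Theorem 1.2 of \citet{LS}.

\begin{lemma}\label{l:super}
(a) The function $\Delta(\bx)$ is nonnegative and nonincreasing in each coordinate.

(b) Relation \eqref{e:thin} holds, $\Delta_x(\{1,2\})\le2\delta_n(x)$, and
\[
f_x(L)\le2\delta_n(x)|L|/k\quad\mbox{for all }L\subset\{1,\dots,\lceil k/2\rceil\}.
\]
\end{lemma}

\begin{proof}
(a) Let $G$ be the distribution function of $\mathbf V$. Let $\bx\le\bx'$ differ in a single coordinate, which lies in $Q_l$. Let $\by$ and $\by'$ agree with $\bx$ and $\bx'$ on $Q_l$ and equal $\infty$ elsewhere. Then $\bx'\wedge\by=\bx$ and $\bx'\vee\by=\by'$. Hence $G(\bx)/G(\by)\ge G(\bx')/G(\by')$, that is, $\Delta(\bx)\ge\Delta(\bx')$. Nonnegativity follows from $\Delta(\infty,\dots,\infty)=0$.

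(b) The set function $\Delta_x$ is supermodular by the MTP$_2$ property, and hence so is $f_x$. For either function $h$, put $\tau_l:=h(\{1,\dots,l\})-h(\{1,\dots,l-1\})$. Adding the elements of $L$ in increasing order gives $h(L)\le\sum_{l\in L}\tau_l$. Taking $h=\Delta_x$ and $L=S$, and averaging, we get \eqref{e:thin}.

Now take $h=f_x$. Then $\tau_1=0$, $\tau_2=q^2\Delta_x(\{1,2\})$ and $\sum_{l\le k}\tau_l=\delta_n(x)$. By supermodularity and stationarity,
\[
\tau_{l+1}\ge f_x(\{2,\dots,l+1\})-f_x(\{2,\dots,l\})=\tau_l .
\]
Hence $\tau_l\le\delta_n(x)/(k-l+1)$, which gives the other two bounds.
\end{proof}

\begin{lemma}\label{l:laplace}
For each cell $Q$ in the first $k$ groups, let $g_Q$ be a nondecreasing, left--continuous function that vanishes on $(0,x]$. Suppose that $\sum_{Q\subset Q_l}g_Q(\infty)\le q$ for every $l$. Put $T:=\sum_Qg_Q(V_Q)$ and $T^*:=\sum_Qg_Q(V_Q^*)$. Let $L$ be the random set of those $l$ for which $g_Q(V_Q)<g_Q(\infty)$ for some $Q\subset Q_l$. Then
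\[
\E\,e^{-T-f_x(L)}\le\E\,e^{-T^*}\le\E\,e^{-T}.
\]
\end{lemma}

\begin{proof}
Take independent thresholds $U_Q\in[x,\infty]$, independent of $\mathbf V$ and $\mathbf V^*$, with $\P\{U_Q\ge v\}=e^{-g_Q(v)}$. Let $\mathbf U$ have coordinates $\min_{Q\ni r}U_Q$, $r\le kd$. The event $\{\mathbf V\le\mathbf U\}$ occurs exactly when $V_Q\le U_Q$ for all $Q$. So $\P\{\mathbf V\le\mathbf U\mid\mathbf V\}=e^{-T}$, and likewise for $\mathbf V^*$. Conditioning on $\mathbf U$ instead gives
\begin{equation}\label{e:com}
\E e^{-T^*}=\P\{\mathbf V^*\le\mathbf U\}=\E\big[1\{\mathbf V\le\mathbf U\}\,e^{-\Delta(\mathbf U)}\big].
\end{equation}
Since $\Delta\ge0$, the second inequality follows.

Given $\mathbf V$ and the event $\{\mathbf V\le\mathbf U\}$, the $U_Q$ remain independent, and $U_Q$ is finite with probability $1-\exp\{g_Q(V_Q)-g_Q(\infty)\}$. Let $S'$ be the set of groups that contain a finite threshold. Conditionally, $S'$ contains each $l$ independently, with probability at most $q1\{l\in L\}$. By Lemma \ref{l:super}(a), $\Delta(\mathbf U)\le\Delta_x(S')$, and the set function $\Delta_x$ is nondecreasing. So the conditional mean of $\Delta(\mathbf U)$ is at most $f_x(L)$. The first inequality now follows from \eqref{e:com} and Jensen's inequality.
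\end{proof}

\begin{lemma}\label{l:count}
Let $k'\le k$, and suppose that $f_x(L)\le\eta|L|/k$ for all $L\subset\{1,\dots,k'\}$. Let $N_x$ be the number of cells $Q$ of a given level in the first $k'$ groups with $V_Q\le x$. Then
\[
\E|N_x-\E N_x|\le C\sqrt k\,(\sqrt y+y),\qquad y:=F_n(x)\big(1-F_n(x)+\eta\big),
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Write $F:=F_n(x)$ and $t:=q/d$. We have $\P\{V_Q\le x\}\le F$ and $\P\{V_Q>x\}\le d(1-F)$, so $\E N_x\le dkF$. If $\eta/k>t/2$, then $\E|N_x-\E N_x|\le2dkF\le4d^2\sqrt k\,F\eta$, as required.

Suppose that $\eta/k\le t/2$. Apply Lemma \ref{l:laplace} with $g_Q(v)=t1\{v>x\}$ for the cells in question and $g_Q=0$ for all others. Since $|L|\le N_x$, we get
\[
\E e^{(t-\eta/k)N_x}\le\E e^{tN_x^*},
\]
where $N_x^*$ is the corresponding count for $\mathbf V^*$. This count is a sum of at most $k$ independent variables with values in $[0,d]$ and variances at most $d^3F(1-F)$. From $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\ln\E e^{t(N_x^*-\E N_x)}\le dF(1-F)$. Thus the centered variable $\xi:=(t-\eta/k)(N_x-\E N_x)$ satisfies $\ln\E e^\xi\le z$, where $z:=d\cdot y$.

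If $z\le1$, then $\E\xi_+^2\le2\E(e^\xi-1-\xi)\le4z$. If $z>1$, then $\E\xi_+\le\ln(1+e^z)\le2z$. In both cases $\E|\xi|=2\E\xi_+\le4(\sqrt z+z)$. Since $t-\eta/k\ge q/(2d)$, the lemma follows.
\end{proof}

\noindent{\sc Proof of Proposition \ref{p:clt}:}
Let $2\le r\le d$ and $x_1,\dots,x_r\ge x$. Shift the indices so that $r$ becomes the first element of $Q_2$. Lemma \ref{l:super} then gives
\[
0\le\ln\frac{\P\{V_1\le x_1,\dots,V_r\le x_r\}}{\P\{V_1\le x_1,\dots,V_{r-1}\le x_{r-1}\}\,F_n(x_r)}\le\Delta_x(\{1,2\})\le2\delta_n(x)\to0 .
\]
Hence $(V_1,\dots,V_d)$ converges in law to a vector of independent standard $\alpha$--Fr\'echet variables.

Fix $K>1$, and let $g(v):=\log_2\big((v\vee K^{-1})\wedge K\big)+\log_2K$. Put
\[
R_i^K:=q\sum_Q\big(g(V_Q)-\E g(V_Q)\big),\qquad 1\le i\le\ell,
\]
where the sum is over the cells of level $i$ in the first $k$ groups. Define $R^{K*}$ in the same way from $\mathbf V^*$. If $t_0=t_0(K)$ is small enough and $\mathbf t\in(0,t_0)^\ell$, then Lemma \ref{l:laplace} applies with $x=1/K$ and $g_Q=qt_ig$ on level $i$. Since $f_x(L)\le\delta_n(x)$, it gives
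\[
1\le\frac{\E e^{-\mathbf t\cdot R^K}}{\E e^{-\mathbf t\cdot R^{K*}}}\le e^{\delta_n(1/K)}\longrightarrow1 .
\]
The vector $R^{K*}$ is a normalized sum of $k$ i.i.d.\ bounded centered vectors. Their covariance matrix tends to the matrix $\Gamma^K$ computed for independent Fr\'echet variables. Therefore $\E e^{-\mathbf t\cdot R^K}\to\exp\{\mathbf t^\top\Gamma^K\mathbf t/2\}$ on an open cube.

This implies $R^K\tod\mathcal N(0,\Gamma^K)$. Indeed, tilt all the laws exponentially at a point of the cube. The tilted moment generating functions converge near the origin, so the tilted laws converge weakly. The original laws then converge vaguely to the normal law, and hence weakly.

Define $R_i$ like $R_i^K$, with $\log_2$ in place of $g$. Up to an additive constant,
\[
\log_2v-g(v)=\frac1{\ln2}\Big(\int_K^\infty1\{v>x\}\frac{dx}x-\int_0^{1/K}1\{v\le x\}\frac{dx}x\Big).
\]
By Lemma \ref{l:super}(b) and stationarity, Lemma \ref{l:count} applies with $\eta=2\delta_n(x)$ to each half of the $k$ groups. Together with \eqref{e:env}, it yields $\E|R_i-R_i^K|\le CK^{-\kappa/2}$, uniformly in large $n$.

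Letting $K\to\infty$, we conclude that $R\tod\mathcal N(0,\Gamma)$, where $\Gamma=\lim\Gamma^K$. For independent variables, the maxima over two cells are correlated only if one cell contains the other. This gives $\Gamma(i,i')=2^{\ell-(i\wedge i')}H^2\psi(|i-i'|)$. Finally, $\sqrt{2^\ell k}\,(\overline Y_i-\E\overline Y_i)=2^{i-\ell/2}R_i$, so the limit covariance is $H^2\Sigma$. \hfill$\Box$

\subsection{Auxiliary lemmas}

The next proof is the standard induction for the lopsided local lemma of \citet{ES}.

\begin{lemma}\label{l:LLL}
Suppose that \eqref{e:W} holds and that $p:=\P\{X(0)>u\}\le1/(8m+8)$. Then $0\le\Lambda(A\cup\{t\},u)-\Lambda(A,u)\le4p$ for every finite set $A$ and every $t$.
\end{lemma}

\begin{proof}
It suffices to show that $\P\{X(t)>u\mid M(A)\le u\}\le2p$ for $t\notin A$. We use induction on $|A|$; the claim for smaller sets ensures that the conditioning event has positive probability. Let $A'$ consist of the at most $2m$ points of $A$ within distance $m$ of $t$, and put $A'':=A\setminus A'$. Then
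\[
\P\{X(t)>u\mid M(A)\le u\}\le\frac{\P\{X(t)>u\mid M(A'')\le u\}}{\P\{M(A')\le u\mid M(A'')\le u\}}\le\frac p{1-4mp}\le2p .
\]
The numerator was bounded by \eqref{e:W}. The denominator equals one if $A'$ is empty, and otherwise was bounded by the induction hypothesis.
\end{proof}

Without total positivity, $\Delta_x$ need not be supermodular. A packing argument then replaces Lemma \ref{l:super}(b).

\begin{lemma}\label{l:pack}
Let $d=1$, and let $V$ be stationary but not necessarily totally positive. Suppose that $F_n(x)>0$ and that $\Delta_x(L\cup L')\ge\Delta_x(L)+\Delta_x(L')$ for disjoint $L,L'$, as is the case for $V_r=M(I_r)/a$ under \eqref{e:W}. If $k$ exceeds an absolute constant, the conclusion of Lemma \ref{l:count} holds with $k'=k$ and $\eta=4q\,\Delta_x(\{1,\dots,2k\})$.
\end{lemma}

\begin{proof}
The function $\Delta_x$ vanishes on singletons, so it is nonnegative and nondecreasing. The proof of Lemma \ref{l:count} uses Lemma \ref{l:laplace} only with thresholds in $\{x,\infty\}$. For $d=1$ we then have $\Delta(\mathbf U)=\Delta_x(S')$, so these two properties suffice. It remains to show that $f_x(L)\le\eta|L|/k$ for nonempty $L\subset\{1,\dots,k\}$.

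Let $h:=\lfloor k^{3/2}/(2|L|)\rfloor\ge k^{3/2}/(4|L|)$. Translate $L$ by $h$ independent shifts, each uniform on $\{1,\dots,k\}$. The number of translates covering a given site is binomial with mean at most $\sqrt k/2$. By Chernoff's bound, it exceeds $\sqrt k$ with probability at most $e^{-\sqrt k/6}$. If $2ke^{-\sqrt k/6}<1$, we can thus fix the shifts so that no site is covered more than $1/q$ times.

Assign each site, independently, to at most one of the translates covering it, choosing each of them with probability $q$. This produces $h$ disjoint subsets of $\{1,\dots,2k\}$, each distributed as a translate of $S\cap L$. Superadditivity and stationarity give $hf_x(L)\le\Delta_x(\{1,\dots,2k\})$, as required.
\end{proof}

\subsection{An associated series with a larger limit variance}\label{s:counter}

\noindent{\sc Proof of Theorem \ref{t:assoc}(b):}
By taking powers, we may assume that $\alpha=1$.

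{\it Construction.} Let $Z(t)$, $t\in\mathbb Z$, be i.i.d.\ standard $1$--Fr\'echet. For $\nu\ge1$, put $b_\nu:=2^{\nu^2}$ and $N_\nu:=\nu^3b_\nu$. Call the disjoint intervals $\mathcal J_{\nu,h}:=(hb_\nu,2hb_\nu]$, $h=1,2$, {\it bands}. A time $t$ with $Z(t)\in(b_\nu,4b_\nu]$ is {\it crowded} if $Z(t')>b_\nu$ for more than $4\nu^3$ times $t'$ with $0<|t'-t|\le N_\nu$. Given $Z(t)$, this has probability at most $e^{-2\nu^3/3}$, by Chernoff's bound.

Given $Z$, attach jointly Gaussian standard variables $G_t$ to the uncrowded times at which $Z$ lies in a band. The correlation of $G_t$ and $G_{t'}$ is $1/(8\nu^3)$ if one of $Z(t),Z(t')$ lies in $\mathcal J_{\nu,1}$, the other lies in $\mathcal J_{\nu,2}$, and $|t-t'|\le N_\nu$. All other correlations are zero. The off--diagonal row sums are at most $1/2$, so this is a valid covariance.

If $Z(t)$ lies in no band, put $X(t):=Z(t)$. If $Z(t)$ lies in a band $\mathcal J$ and $t$ is crowded, put $X(t):=\sup\mathcal J$. If it lies in $\mathcal J$ and $t$ is not crowded, let $X(t)$ be the $\Phi(G_t)$--quantile of the law of $Z(0)$ given $Z(0)\in\mathcal J$, where $\Phi$ is the standard normal distribution function. The series $X$ is stationary.

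{\it Association.} Given $Z$, the series is associated, because Gaussian variables with nonnegative correlations are associated \citep{Pitt}. Next, compare two configurations $z\le z'$. Consider the times whose values lie in the same band under both and which are uncrowded under $z'$. They are also uncrowded under $z$, and their Gaussian variables have the same joint law under both. At every other time, the value of $X$ under $z$ is at most its value under $z'$, whatever the Gaussian variables are. So $\E[f(X)\mid Z]$ is nondecreasing in $Z$ for bounded nondecreasing $f$. Since $Z$ is i.i.d., both terms in
\[
\Cov(f(X),g(X))=\E\Cov(f(X),g(X)\mid Z)+\Cov\big(\E[f(X)\mid Z],\E[g(X)\mid Z]\big)
\]
are nonnegative when $f$ and $g$ are bounded and nondecreasing.

{\it Condition \ref{c:rate}.} If $u$ lies in no band, then $\Lambda_N(u)=N/u$. Let $u\in\mathcal J_{\nu,h}$. The Gaussian variables within one band are conditionally independent, and crowding only raises values. So $\Lambda_N(u)\ge N/u$. By association,
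\[
\Lambda_N(u)\le N\Lambda_1(u)\le-N\ln\big(e^{-1/u}-e^{-2\nu^3/3}\big)=\frac Nu\big(1+O(u^{-\beta})\big)
\]
for every $\beta>0$, uniformly in $N$.

{\it The limit law.} Take $n=N_\nu$ and $2^j=2^{j_0}b_\nu$, where the integer $j_0$ is chosen below. Let $\nu\to\infty$ through multiples of $2^{j_0+\ell}$. Then $n_j=2^{-j_0}\nu^3$, and \eqref{e:band} holds. With probability tending to one, the following three statements hold: no $Z(t)$, $1\le t\le n$, exceeds $b_{\nu+1}$; all block--maxima of $Z$ on scale $j$ exceed $4b_{\nu-1}$; and no time in the sample with $Z(t)\in(b_\nu,4b_\nu]$ is crowded. We may therefore ignore crowding, as well as the modifications in all bands other than $\mathcal J_{\nu,1}$ and $\mathcal J_{\nu,2}$.

Let $K_h$ be the number of times in the sample with $Z(t)\in\mathcal J_{\nu,h}$. Define
\[
\varphi_h(z):=\Phi^{-1}\big(\P\{Z(0)\le z\mid Z(0)\in\mathcal J_{\nu,h}\}\big)\quad\mbox{for $z$ in the interior of }\mathcal J_{\nu,h},
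\]
and $\varphi_h(z):=0$ otherwise. Put $\xi_h:=K_h^{-1/2}\sum_{t=1}^n\varphi_h(Z(t))$. Given the band labels, the scores $\varphi_h(Z(t))$ at the times in the two bands are independent standard normal. The Gaussian law in our construction differs from theirs only in that $\xi_1$ and $\xi_2$ have correlation
\[
r_n:=\frac{\sqrt{K_1K_2}}{8\nu^3}\stackrel{P}{\longrightarrow}r:=\frac1{8\sqrt8}.
\]
Thus, up to an error that vanishes in total variation, the modified sample has density $p_{r_n}(\xi_1,\xi_2)$ with respect to the law of $(Z(1),\dots,Z(n))$. Here $p_r$ is the ratio of the standard bivariate normal densities with correlations $r$ and $0$.

Let $T_n:=\sqrt{n_j}(\widehat H_n-1)$. Under the i.i.d.\ law, Lyapunov's theorem for the blocks of length $2^{j+\ell}$ shows that $(T_n,\xi_1,\xi_2)$ has a centered normal limit. In this limit, the first coordinate has variance $c_w$ and the other two are independent and standard. Let $\gamma_1,\gamma_2$ be their covariances with the first coordinate. By Le Cam's third lemma \citep[Theorem 6.6]{vdV}, the limit law for the series $X$ is obtained by weighting this normal law with $p_r(\xi_1,\xi_2)$. Hence, for $X$,
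\[
T_n\tod\mathcal N(0,\,c_w+2r\gamma_1\gamma_2).
\]

It remains to arrange that $\gamma_1\gamma_2>0$. We have
\[
\Cov\Big(\ln\max_{1\le t\le N}Z(t),\varphi_h(Z(1))\Big)=\int_{\mathcal J_{\nu,h}}e^{-(N-1)/z}\,\E\big[\varphi_h(Z(1))1\{Z(1)>z\}\big]\frac{dz}z .
\]
With $z=b_\nu x$, the expectation on the right, multiplied by $b_\nu$, converges boundedly to a function $\omega_h(x)$ that is positive on $(h,2h)$. So $\gamma_h$ is a positive multiple of
\[
\int_h^{2h}\omega_h(x)\sum_{i=1}^\ell w_i2^i\exp\{-2^{j_0+i}/x\}\,\frac{dx}x .
\]
For $j_0$ large, the sum has the sign of the first nonzero weight throughout $[1,4]$. Then $\gamma_1\gamma_2>0$, and the delta method completes the proof. \hfill$\Box$

\small
\begin{thebibliography}{99}

\bibitem[Alzaid and Proschan(1994)]{AP}
Alzaid, A.A. and Proschan, F. (1994). Max--infinite divisibility and multivariate total positivity. {\it J. Appl. Probab.} 31, 721--730.

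\bibitem[Bingham et al.(1987)]{BGT}
Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). {\it Regular Variation}. Cambridge University Press.

\bibitem[B\"ucher and Segers(2018a)]{BSa}
B\"ucher, A. and Segers, J. (2018a). Maximum likelihood estimation for the Fr\'echet distribution based on block maxima extracted from a time series. {\it Bernoulli} 24, 1427--1462.

\bibitem[B\"ucher and Segers(2018b)]{BSb}
B\"ucher, A. and Segers, J. (2018b). Inference for heavy tailed stationary time series based on sliding blocks. {\it Electron. J. Stat.} 12, 1098--1125.

\bibitem[Carl et al.(2025)]{CPR}
Carl, D.L., Padoan, S.A. and Rizzelli, S. (2025). Asymptotic theory for the likelihood--based block maxima method in time series. arXiv:2506.17448.

\bibitem[de Haan(1984)]{dH}
de Haan, L. (1984). A spectral representation for max--stable processes. {\it Ann. Probab.} 12, 1194--1204.

\bibitem[Dombry and Eyi-Minko(2012)]{DE}
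Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max--infinitely divisible random fields. {\it Stochastic Process. Appl.} 122, 3790--3811.

\bibitem[Doukhan et al.(2015)]{DJL}
Doukhan, P., Jakubowski, A. and Lang, G. (2015). Phantom distribution functions for some stationary sequences. {\it Extremes} 18, 697--725.

\bibitem[Erd\H{o}s and Spencer(1991)]{ES}
Erd\H{o}s, P. and Spencer, J. (1991). Lopsided Lov\'asz local lemma and Latin transversals. {\it Discrete Appl. Math.} 30, 151--154.

\bibitem[Esary et al.(1967)]{EPW}
Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. {\it Ann. Math. Statist.} 38, 1466--1474.

\bibitem[Karlin and Rinott(1980)]{KR}
Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. {\it J. Multivariate Anal.} 10, 467--498.

\bibitem[Liggett and Steif(2006)]{LS}
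Liggett, T.M. and Steif, J.E. (2006). Stochastic domination: the contact process, Ising models and FKG measures. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 223--243.

\bibitem[Newman(1980)]{Newman}
Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. {\it Comm. Math. Phys.} 74, 119--128.

\bibitem[O'Brien(1987)]{OB}
O'Brien, G.L. (1987). Extreme values for stationary and Markov sequences. {\it Ann. Probab.} 15, 281--291.

\bibitem[Oesting and Rapp(2023)]{OR}
Oesting, M. and Rapp, A. (2023). Long memory of max--stable time series as phase transition: asymptotic behaviour of tail dependence estimators. arXiv:2305.10168.

\bibitem[Pitt(1982)]{Pitt}
Pitt, L.D. (1982). Positively correlated normal variables are associated. {\it Ann. Probab.} 10, 496--499.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34, 335--343.

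\bibitem[Scheffel et al.(2025)]{SOS}
Scheffel, I., Oesting, M. and Stupfler, G. (2025). Central limit theory for Peaks--over--Threshold partial sums of long memory linear time series. arXiv:2506.20789.

\bibitem[Shapley(1971)]{Shapley}
Shapley, L.S. (1971). Cores of convex games. {\it Internat. J. Game Theory} 1, 11--26.

\bibitem[Stoev and Michailidis(2010)]{SM}
Stoev, S.A. and Michailidis, G. (2010). On the estimation of the heavy--tail exponent in time series using the max--spectrum. arXiv:1005.4329.

\bibitem[Stoev et al.(2006)]{SMT}
Stoev, S.A., Michailidis, G. and Taqqu, M.S. (2006). Estimating heavy--tail exponents through max self--similarity. arXiv:math/0609163.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
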